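# Classification-Preserving Feature Set Partitionings: Which Families Occur, and How Many Feature Values They Need

Claude

*Autonomous unpublished manuscript*

**Keywords**

Feature Set Partitioning, Naïve Bayes Combination, Bayes Optimality, Sharp Threshold

**Abstract**

A feature set partitioning is classification-preserving if the naïve Bayes combination of its subsets reproduces the Bayes classifier. We ask which families can be the complete list of classification-preserving partitionings of a two-class problem, and how many values the $n$ features need in order to produce them. The possible families are characterized by a single closure rule. All of them occur with $(1+o(1))\,n/(e\ln n)$ values per feature, and almost none occurs below this threshold. If every instance must have positive probability, the partitionings that use all the features can still be prescribed freely, even with independent features. The required number of values then jumps to $(n/e)^{n/4}e^{\sqrt n/2}$, up to a polynomial factor. This is one case of a formula that holds for every set of candidate partitionings.

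## 1. Introduction and Motivation

In feature set partitioning, classifiers are built on disjoint subsets of the features and their probability estimates are multiplied. Rokach [1] singled out the partitionings for which this procedure, given the true probabilities, always reaches the Bayes decision. We call them classification-preserving. They describe the ways in which a problem can be divided into smaller problems at no loss, and they serve in [1] as the ground truth for testing a genetic search.

A problem usually has several such partitionings. For example, suppose that a diagnosis is based on four laboratory tests. There are three ways to divide the tests into two pairs. If two of these divisions preserve the classification, does anything follow about the third, or about using the four tests separately? Implications of this kind hold for conditional independence. If they held for classification-preservation, they would justify merging, splitting and recombining good solutions during a search.

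This work determines all such implications. When the feature domains are unrestricted there is only an obvious one. When the domains are small there must be others, and our main results locate the domain size at which they disappear. That size is sublinear in $n$ if some instances may be impossible, and superexponential otherwise.

Section 2 discusses earlier work and Section 3 states the problem. Section 4 presents the results, Section 5 discusses their consequences and limitations, and Section 6 concludes. All proofs are in the appendix.

## 2. Related Works

Three lines of research are relevant:

- conditions under which a given naïve Bayes combination is optimal;
- the structure of the optimal subsets in feature selection;
- the counting and isolation techniques used in our proofs.

### 2.1 Optimality of the naïve Bayes combination

Joining features into groups before applying naïve Bayes goes back to Kononenko [2] and Pazzani [3]. Domingos and Pazzani [4] showed that naïve Bayes can be optimal without conditional independence, in particular for conjunctions and disjunctions. Zhang [5] and Kuncheva [6] gave further optimality conditions. Henelius *et al.* [7] search for groupings by testing whether they retain a classifier's accuracy.

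The closest work is Lemmas 1–4 of [1]. These lemmas establish classification-preservation for conditionally independent subsets and for read-once and additive targets. They also show that parity admits only the trivial partitioning. These results treat a given structure or a given type of target. They do not describe which structures can be optimal simultaneously.

### 2.2 Optimal subsets in feature selection

Cover and Van Campenhout [8] proved that monotonicity is the only restriction on the ordering of feature subsets by Bayes error. Their theorem is the model for our first question.

Zero probabilities are also known to matter in feature selection. Nilsson *et al.* [9] showed that strict positivity makes the minimal optimal subset tractable. Without it there can be many minimal sufficient subsets [10]. In these works each subset is evaluated with its own Bayes classifier, and no combination of classifiers is involved.

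### 2.3 Counting and isolation

Our lower bounds count the sign patterns of polynomials, a method due to Warren [11]; we use the version in [12]. Varando *et al.* [13] used polynomial representations to count the decision functions of a fixed Bayesian network classifier.

Singling out one combinatorial object by random weights is the idea of the isolation lemma [14]. Repairing the few defects of a random construction is the alteration method [15]. Our constructions use both ideas, under the constraint that each subset sees only its own features.

### 2.4 Originality and contribution

To our knowledge, the following results are new:

- A characterization of the families of classification-preserving partitionings (Theorem 1).
- A sharp threshold, including the constant $1/e$, for the number of values needed to realize these families (Theorem 2).
- A formula, tight up to a polynomial factor for every set of candidates, for the number of values needed under strict positivity (Theorem 3).

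## 3. Problem Formulation

Let $A=\{1,\dots,n\}$, $n\ge2$, index the features. Each feature takes at most $q$ values. The target is $y\in\{+1,-1\}$, and both classes have positive probability. We write $x_G$ for the projection of an instance $x$ onto $G\subseteq A$.

A distribution $P$ is *strictly positive* if $P(x)>0$ for every instance $x$. Splitting a value into equally likely copies affects none of the properties studied here, so we may assume that every feature has exactly $q$ values.

A *partitioning* $Z$ is a nonempty collection of disjoint nonempty subsets of $A$. Its union is denoted by $U(Z)$, and $Z$ is *exhaustive* if $U(Z)=A$. The number of exhaustive partitionings is the Bell number $B_n\le n^n$. The number of all partitionings is less than $(n+1)^n$.

The naïve Bayes combination $h_Z(x)$ equals $+1$ if

$$\Delta_Z(x)=P(+1)\prod_{G\in Z}P(x_G\mid +1)-P(-1)\prod_{G\in Z}P(x_G\mid -1) \tag{1}$$

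is positive, and $-1$ otherwise. In particular, $h_{\{A\}}$ is the Bayes classifier.

Let $\lambda_0$ be the prior log-odds of $y=+1$, and let $\lambda_G(x_G)$ be its log-odds given $x_G$. When these are finite, $\Delta_Z(x)$ has the sign of

$$\Lambda_Z(x)=\lambda_0+\sum_{G\in Z}\bigl(\lambda_G(x_G)-\lambda_0\bigr). \tag{2}$$

**Definition 1: Classification-Preserving Partitioning [1]**

*$Z$ is classification-preserving if $h_Z(x)=h_{\{A\}}(x)$ whenever $P(x)>0$. The family of all such $Z$ is denoted by $CP(P)$, and we say that $P$ realizes this family.*

The tie-breaking rule is immaterial. The same proofs apply if the definition is read as an equality between sets of maximizing classes.

**Definition 2: Closed and Exhaustive Families**

*A nonempty family $\mathcal F$ of partitionings is closed if $Z\in\mathcal F$ and $U(Z)\subseteq G\subseteq A$ imply $\{G\}\in\mathcal F$. An exhaustive family is a family of exhaustive partitionings that contains $\{A\}$.*

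There are $2^{B_n-1}$ exhaustive families, and all of them are closed.

**Lemma 1: Necessary Condition**

*$CP(P)$ is closed for every $P$.*

The problem can now be stated as follows: *which closed families are realized, and how large must $q$ be in order to realize them?*

## 4. Realizing a Prescribed Family

For each unwanted partitioning we create an instance on which it errs while every wanted partitioning is correct. The difficulty is that many partitionings share the same subset, and that subset reports the same probability to all of them.

### 4.1 Encoding Schema

**Definition 3: Separating Code**

*A code consists of an alphabet $\Sigma$, a positive integer weight for each symbol, and a set of codewords $C_G\subseteq\Sigma^G$ for each nonempty $G\subseteq A$. The weight of a word is the sum of the weights of its symbols.*

*A partitioning $Z$ parses a word $w\in\Sigma^{U}$ if $U(Z)=U$ and $w_G\in C_G$ for all $G\in Z$.*

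*The code is separating if every $Z$ with at least two subsets has a witness $w^Z$: a word of weight exactly $n$ that is parsed by $Z$ and by no other partitioning.*

A straightforward code gives each subset its own color and needs about $n$ colors. On the other hand, the witnesses are distinct, so $|\Sigma|^n\ge B_n-1$. The next lemma attains this counting bound asymptotically. It assigns random codewords to the subsets and uses colors only to repair ambiguities.

**Lemma 2: Existence of Small Codes**

*A separating code exists for every $n\ge2$. For every $\varepsilon>0$ and all sufficiently large $n$, there is one with $|\Sigma|\le(1+\varepsilon)\,n/(e\ln n)$.*

### 4.2 From a Code to a Distribution

**Lemma 3: Realization**

*If a separating code over $\Sigma$ exists, then every closed family is realized with $|\Sigma|+3$ values per feature.*

Lemmas 1–3 answer the first question.

**Theorem 1: Characterization**

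*A family is realized by some distribution if and only if it is closed.*

### 4.3 The Required Number of Values

**Lemma 4: Counting the Realized Families**

*Let $q\ge2$.*

1. *At most $\bigl(100n(n+1)^nq^n\bigr)^{2q^n}$ families are realized with $q$ values.*
2. *Let $\mathcal E_k$ be the set of exhaustive partitionings whose subsets have at most $k$ features each. As $P$ ranges over the strictly positive distributions with $q$ values, $CP(P)\cap\mathcal E_k$ ranges over at most $(nq)^{13n(nq)^k}$ families.*

**Theorem 2: Sharp Threshold**

*Fix $\varepsilon\in(0,1)$ and let $n\to\infty$.*

1. *If $q\ge(1+\varepsilon)\,n/(e\ln n)$, then for all sufficiently large $n$ every closed family is realized with $q$ values.*
2. *If $q\le(1-\varepsilon)\,n/(e\ln n)$, then only $2^{o(B_n)}$ families are realized with $q$ values. This is a vanishing fraction even of the exhaustive families.*

### 4.4 Strictly Positive Distributions

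The distributions of Lemma 3 store the family in their support. Under strict positivity this is impossible, since two classification-preserving partitionings must then agree on every instance. Whether they agree depends only on the class prior and the probability tables of their own subsets. The information must therefore fit into those tables.

Let $\mathcal S$ be a nonempty set of exhaustive partitionings other than $\{A\}$. Let $q_+(\mathcal S)$ be the least $q$ such that every subfamily of $\mathcal S$ equals $CP(P)\cap\mathcal S$ for some strictly positive $P$ with $q$ values. Let $\mathcal S_k$ consist of the members of $\mathcal S$ whose largest subset has exactly $k$ features, and put

$$\Phi(\mathcal S)=\max_k|\mathcal S_k|^{1/k}. \tag{3}$$

**Theorem 3: Upper and Lower Bound under Strict Positivity**

*For every $n\ge2$ and every such $\mathcal S$,*

$$\frac{\Phi(\mathcal S)}{4n^3}\ \le\ q_+(\mathcal S)\ \le\ 4n^6\,\Phi(\mathcal S). \tag{4}$$

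*The upper bound is attained with independent uniform features, equally likely classes, and no non-exhaustive classification-preserving partitioning.*

**Corollary 1: The Case of All Exhaustive Families**

*Every exhaustive family is realized with independent uniform features. The least number of values with which strictly positive distributions realize all exhaustive families is, up to a factor polynomial in $n$,*

$$(n/e)^{n/4}\,e^{\sqrt n/2}.$$

For large $n$, the maximum in (3) is attained here at $k=2$. Thus the partitionings that are hardest to prescribe are those made of pairs and single features.

## 5. Discussions

The results have the following consequences.

1. **There need not be a unique finest optimal structure.** By Corollary 1, any nonempty set of exhaustive partitionings, none of which refines another, is the set of finest classification-preserving partitionings of a problem with independent features. A large structural distance from one optimal partitioning therefore does not show that a search has failed.

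2. **Recombination need not preserve optimality.** The crossover example in [1] has the parents $\{\{2,4\},\{3,5\}\}$ and $\{\{2,6\},\{1,3,4\},\{5\}\}$. Together with all $\{G\}$ such that $G\supseteq\{2,3,4,5\}$, they form a closed family. Hence there is a problem in which both parents are optimal and neither of the offspring in that example is.

3. **Small domains force additional structure.** For ten binary features, Lemma 4 allows fewer than $2^{111800}$ families, whereas there are $2^{115974}$ exhaustive families. For strictly positive distributions with $q$ and $k$ fixed, $CP(P)\cap\mathcal E_k$ can be specified with polynomially many bits.

The results also have limitations.

1. Like Definition 1, they concern true probabilities rather than trees trained on a finite sample. The constructed distributions have very small margins or very rare instances.

2. The jump in Corollary 1 concerns exact preservation. Adding a little uniform noise to a distribution of Lemma 3 makes it strictly positive and leaves the prescribed partitionings nearly optimal.

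## 6. Conclusions

In general, classification-preserving partitionings obey a single closure rule. This rule is the complete description once the features have slightly more than $n/(e\ln n)$ values, and it is far from complete below that size. Strict positivity excludes no exhaustive family, but it raises the required domain size to $n^{(1/4+o(1))n}$.

Two cases remain open. The first is that of strictly positive distributions whose Bayes classifier ignores some features. The second is that of targets which are noise-free functions of independent features.

## Appendix: Proofs

### A.1. Proof of Lemma 1

$CP(P)$ contains $\{A\}$, so it is nonempty. Let $Z\in CP(P)$, $U(Z)\subseteq G$ and $P(x)>0$. By (1),

$$\Delta_{\{G\}}(x)=\sum_{x':\ x'_G=x_G,\ P(x')>0}\Delta_{\{A\}}(x').$$

Every $x'$ in this sum satisfies $h_{\{A\}}(x')=h_Z(x')=h_Z(x)=h_{\{A\}}(x)$. Hence the terms are all positive if $h_{\{A\}}(x)=+1$, and all nonpositive otherwise. It follows that $h_{\{G\}}(x)=h_{\{A\}}(x)$. ∎

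### A.2. Proof of Lemma 2

Every symbol will be either a *head* or a *tail*. Every codeword on $G$ will have a head at position $\min G$ and tails elsewhere.

**Colored codewords.** Let $r=\lceil\sqrt n\rceil$ and take $t\ge2$ colors. Each color has its own tail, of weight 1, and its own heads:

- color 1 has $r$ heads, of weights $1+a$ for $0\le a<r$;
- color 2 has $r$ heads, of weights $1+br$ for $0\le b<r$;
- every other color has one head, of weight 1.

This uses fewer than $2t+2r$ symbols. A head followed by tails of the same color is a codeword.

Take $t=n$. Given $Z$ with at least two subsets, write codewords of distinct colors on its subsets, using colors 1 and 2 among them. Choose the heads of these two colors so that $a+br=n-|U(Z)|$. The resulting word has weight $n$.

Codewords are monochromatic and contain a head, and each color in the word has only one head. Hence $Z$ is the only partitioning that parses the word. This proves the first assertion.

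**Random codewords.** Fix $\gamma\in(0,1/2)$, let $n$ be large, and put

$$t=\Bigl\lceil\frac n{\ln^2n}\Bigr\rceil,\qquad L=\lceil2\ln^3n\rceil,\qquad K=\lceil n^{1-\gamma}\rceil,\qquad Q=\Bigl\lceil\frac{n}{(1-2\gamma)\,e\ln n}\Bigr\rceil .$$

Keep the colored codewords, with this smaller $t$. Add $Q$ uncolored tails and $LK$ uncolored heads $(s,d)$, where $1\le s\le L$ and $1\le d\le K$. All the new symbols have weight 1. We call $s$ the *seed*.

For every nonempty $G$ and every seed $s$, add one random codeword $c(G,s)$. Its head is $(s,d)$ with $d$ uniform, and its tails are uniform uncolored tails. All these choices are independent.

Call a collection $D$ of disjoint nonempty subsets *$s$-ambiguous* if there is a collection $D'$ of disjoint nonempty subsets such that:

- $D'$ has the same union as $D$, and $D\cap D'=\emptyset$;
- the codewords $c(G,s)$, $G\in D'$, spell the same word as the codewords $c(G,s)$, $G\in D$.

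The empty collection is $s$-ambiguous. The union of two $s$-ambiguous collections on disjoint sets of features is also $s$-ambiguous.

**Probability of ambiguity.** Suppose that $D$ has $j\ge1$ subsets and covers $m$ features. The positions of the heads force $D'$ to have the same set of minima as $D$. There are therefore at most $j^{m-j}$ candidates for $D'$.

Each candidate uses codewords independent of those of $D$, so it spells the same word with probability $K^{-j}Q^{-(m-j)}$. Since $u\le e^{u/e}$ for all $u>0$,

$$\Pr(D\text{ is }s\text{-ambiguous})\le K^{-j}\Bigl(\frac jQ\Bigr)^{m-j}\le K^{-j}\exp\Bigl(\frac{nj}{eQ}\Bigr)\le n^{-\gamma j}.$$

Call $s$ *bad* for $Z$ if $Z$ contains an $s$-ambiguous collection of at least $t$ subsets. For large $n$, this has probability at most

$$\sum_{j\ge t}\binom nj n^{-\gamma j}\le\sum_{j\ge t}\bigl(e\,n^{-\gamma}\ln^2n\bigr)^j\le e^{-t}.$$

The seeds are independent, so all of them are bad for $Z$ with probability at most $e^{-tL}\le n^{-2n}$. There are fewer than $(n+1)^n<n^{2n}$ partitionings. We can thus fix the codewords so that every $Z$ has a seed that is not bad.

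**The witnesses.** Let $Z$ have at least two subsets, and let $s$ be such a seed. Let $D$ be a largest $s$-ambiguous subcollection of $Z$. Then $|D|<t$, so we can choose $E$ with $D\subseteq E\subseteq Z$ and $2\le|E|\le t$.

Write $c(G,s)$ on every $G\in Z\setminus E$. Write codewords of distinct colors on the subsets in $E$, using colors 1 and 2 as before to make the total weight $n$. The resulting word is parsed by $Z$.

Suppose that $Z'$ also parses it. As in the first part, every subset in $E$ belongs to $Z'$. All the uncolored heads have seed $s$, so every other $G\in Z'$ reads $c(G,s)$.

If $Z'\ne Z$, then $Z\setminus Z'$ is nonempty, and $Z'\setminus Z$ shows that it is $s$-ambiguous. It is disjoint from $E$, so it can be added to $D$. This contradicts the choice of $D$. Hence the code is separating.

The alphabet has at most

$$Q+LK+2t+2r=\frac{1+o(1)}{1-2\gamma}\cdot\frac n{e\ln n}$$

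symbols. Taking $\gamma$ small completes the proof. ∎

### A.3. Proof of Lemma 3

Let $\mathcal F$ be closed. Add three symbols $*,\oplus,\ominus$ to $\Sigma$. For $w\in\Sigma^G$ define

$$f(w)=\begin{cases}\text{weight}(w)/(n-\tfrac12)&\text{if }w\in C_G,\\ 0&\text{otherwise,}\end{cases}$$

with $f=0$ on the empty word.

For $\delta>0$, let $P$ be proportional to the following masses, and zero elsewhere.

| Type | Instance | Mass with $y=+1$ | Mass with $y=-1$ |
|---|---|---|---|
| I | $w\in\Sigma^G$ padded with $*$, for every $G\subseteq A$ (possibly empty) and every $w$ of weight at most $n-1$ | $\delta^{\lvert G\rvert}e^{1-f(w)}$ | $\delta^{\lvert G\rvert}$ |
| II | $w^Z$ padded with $\oplus$, for every $Z\notin\mathcal F$ with at least two subsets | $\delta^n$ | $0$ |
| III | $*$ on $G$ and $\ominus$ elsewhere, for every nonempty $G$ with $\{G\}\notin\mathcal F$ | $0$ | $\delta^n$ |

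In type I we have $|G|\le n-1$. In type III we have $G\ne A$, because $\{A\}\in\mathcal F$. The listed instances are therefore distinct.

Let $u$ be a word on a subset $H$ that consists of stars and of a word $w\in\Sigma^G$, $G\subseteq H$, of weight at most $n-1$. Among the instances that agree with $u$, the type I instance of $w$ has mass of order $\delta^{|G|}$. All the others have mass $O(\delta^{|G|+1})$. Likewise, the all-star instance dominates the prior. Hence, as $\delta\to0$,

$$\lambda_H(u)\to1-f(w),\qquad\lambda_0\to1. \tag{5}$$

We now evaluate an arbitrary partitioning $Z'$ on each type. There are finitely many cases, so one sufficiently small $\delta$ serves for all of them.

**Case 1: the type I instance of $w\in\Sigma^G$.** By (2) and (5),

$$\Lambda_{Z'}\to1-\sum_{H\in Z'}f(w_{H\cap G})\ge1-\frac{n-1}{n-1/2}>0.$$

Every partitioning, including $\{A\}$, outputs $+1$.

**Case 2: the type II instance of $Z$.** Suppose first that some $H\in Z'$ meets $A\setminus U(Z)$ or equals $U(Z)$. The word on $H$ then contains $\oplus$ or has weight $n$, so it never occurs with $y=-1$. The second product in (1) vanishes and the first is positive, so $Z'$ outputs $+1$. This applies in particular to $\{A\}$.

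Otherwise every $H\in Z'$ is a proper subset of $U(Z)$ and reads a word of weight at most $n-1$. By (5),

$$\Lambda_{Z'}\to1-\frac{T}{n-1/2},$$

where the integer $T\le n$ is the total weight of the codewords read by $Z'$. The limit is negative if $T=n$ and positive otherwise. Since the weights are positive, $T=n$ holds exactly when $Z'$ parses $w^Z$. Thus $Z$ is the only partitioning that disagrees with $\{A\}$ on this instance.

**Case 3: the type III instance of $G$.** If $U(Z')\not\subseteq G$, some subset reads $\ominus$. The first product in (1) vanishes and the second is positive, so $Z'$ outputs $-1$. This applies to $\{A\}$.

If $U(Z')\subseteq G$, then $Z'$ reads only stars, so $\Lambda_{Z'}\to1$ and $Z'$ disagrees with $\{A\}$. These partitionings include $\{G\}$. None of them belongs to $\mathcal F$, because $\mathcal F$ is closed and $\{G\}\notin\mathcal F$.

Every partitioning outside $\mathcal F$ disagrees with $\{A\}$ in Case 2 or Case 3, and no member of $\mathcal F$ ever does. Therefore $CP(P)=\mathcal F$. ∎

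### A.4. Proof of Theorem 1

Necessity is Lemma 1. Sufficiency follows from Lemma 3 and the first assertion of Lemma 2. ∎

### A.5. Proof of Lemma 4

We use the following bound [12, Theorem 6.2.1]. If $M\ge v\ge2$, then $M$ real polynomials of degree at most $d$ in $v$ variables have at most $(50dM/v)^v$ sign patterns in $\{-,0,+\}^M$. Listing each polynomial $v$ times gives, for every $M\ge1$, the bound

$$(50dM)^v. \tag{6}$$

**Part 1.** Take the $2q^n$ probabilities $P(x,y)$ as variables. If $Z$ has $\omega$ subsets, then $\Delta_Z(x)$ has the sign of

$$P(-1)^{\omega-1}\prod_{G\in Z}P(x_G,+1)-P(+1)^{\omega-1}\prod_{G\in Z}P(x_G,-1).$$

This is a polynomial of degree at most $2n$. The signs of these polynomials and of the linear forms $P(x)$ determine $CP(P)$. Their total number is at most $(n+1)^nq^n$, and (6) gives the claim.

**Part 2.** Take as variables the two priors and the probabilities $P(x_G\mid y)$ with $1\le|G|\le k$. Ignoring the relations among them can only increase the count. Their number is

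$$2\sum_{j=0}^k\binom njq^j\le4(nq)^k.$$

There are at most $(nq)^n$ polynomials $\Delta_Z(x)$ with $Z\in\mathcal E_k$, each of degree at most $n+1$. Since $50(n+1)\le16^n\le(nq)^{2n}$, they have at most $(nq)^{12n(nq)^k}$ sign patterns by (6).

A sign pattern determines the function $h_Z$ for every $Z\in\mathcal E_k$. If $P$ is strictly positive, then $CP(P)\cap\mathcal E_k$ is either empty or equal to $\{Z\in\mathcal E_k:h_Z=h_{Z_0}\}$ for any one of its members $Z_0$. Each pattern therefore yields at most $n^n+1\le(nq)^n$ families, and the claim follows. ∎

### A.6. Proof of Theorem 2

Part 1 follows from Lemma 3 and from Lemma 2 applied with $\varepsilon/2$.

For part 2 we may assume $q\ge2$. Let $\omega=\lfloor n/\ln n\rfloor$. Placing the first $\omega$ features in different subsets and distributing the other features freely among these subsets shows that $B_n\ge\omega^{n-\omega}$. Since $\omega\ln\omega/n\to1$,

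$$B_n^{1/n}\ge(1-o(1))\,\frac n{e\ln n}.$$

Thus $q^n\le(1-\varepsilon/2)^nB_n$ for large $n$. By Lemma 4, the logarithm of the number of realized families is $O(q^n\,n\ln n)=o(B_n)$. ∎

### A.7. Proof of Theorem 3

Write $\Phi=\Phi(\mathcal S)$, so that $1\le\Phi\le n^n$.

**The lower bound.** Suppose that $q$ values suffice. Then $q\ge2$, because with one value every partitioning is classification-preserving. We may assume $q\le n^n$, which gives $\log_2(nq)\le n^2$.

All subfamilies of $\mathcal S_k\subseteq\mathcal E_k$ occur, so Lemma 4 yields

$$|\mathcal S_k|\le13n(nq)^k\log_2(nq)\le13n^3(nq)^k.$$

For $k\ge2$ this gives $|\mathcal S_k|^{1/k}\le4n^3q$. The same inequality holds for $k=1$, since $|\mathcal S_1|\le1$.

**The upper bound.** Fix $\mathcal F\subseteq\mathcal S$. We construct a problem whose log-odds are additive to first order. All exhaustive partitionings will agree except where the additive term vanishes, and there a second-order term will decide.

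*Step 1: Keys.* For an exhaustive $Z$, let $\ell_Z(i)$ be the minimum of the subset containing $i$. The function $\ell_Z$ determines $Z$.

For every $k$ with $\mathcal S_k\ne\emptyset$, every $s\in\{1,\dots,n^2\}$ and all $i,\ell\in A$, choose $u_{k,s}(i,\ell)$ independently and uniformly from $\{0,\dots,2|\mathcal S_k|-1\}$. Define the key

$$\kappa_{k,s}(Z)=\sum_{i\in A}u_{k,s}(i,\ell_Z(i)).$$

Two different partitionings have the same key with probability at most $1/(2|\mathcal S_k|)$. A given $Z\in\mathcal S_k$ therefore shares its key with another member of $\mathcal S_k$ with probability less than $1/2$, independently for each $s$.

Since $n^n2^{-n^2}<1$, we can fix the $u_{k,s}$ so that, for every $k$, each $Z\in\mathcal S_k$ has some $s$ for which its key is unique within $\mathcal S_k$.

Let $R=\lceil2n\Phi\rceil$. Every key $\kappa_{k,s}(Z)$ is less than $2n|\mathcal S_k|\le R^k$, so it can be written with $k$ digits in base $R$.

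*Step 2: Balanced and accepted words.* Let $\Sigma$ consist of the tuples $(k,s,\ell,z)$ in which $k$ and $s$ are as above and $\ell\in A$. The entry $z$ is either blank or a number $dR^j$ with $0\le d<R$ and $0\le j<k$. A blank counts as zero in sums. Since $k\le n-1$, we have $|\Sigma|\le n^5R\le3n^6\Phi$.

Call $x\in\Sigma^A$, with $x_i=(k_i,s_i,\ell_i,z_i)$, *balanced* if:

- $k_i=k_1$ and $s_i=s_1$ for all $i$;
- exactly $k_1$ of the $z_i$ are not blank;
- $\sum_i\bigl(z_i-u_{k_i,s_i}(i,\ell_i)\bigr)=0$.

Each of these equations has the form $\sum_i\varphi_i(x_i)=0$ with integer-valued $\varphi_i$. Multiply the equations by distinct powers of an integer exceeding the absolute values of all their left-hand sides, and add them. This gives functions $v_i$ such that

$$V(x)=\sum_iv_i(x_i)$$

vanishes on $\Sigma^A$ exactly at the balanced words.

For nonempty $G$, call $w\in\Sigma^G$ *accepted* if both of the following hold:

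- all its symbols have the same $(k,s)$, all have $\ell=\min G$, and $|G|\le k$;
- either all its entries $z$ are blank, or else $|G|=k$, no entry is blank, and their sum differs from $\kappa_{k,s}(Z)$ for every $Z\in\mathcal F\cap\mathcal S_k$.

An exhaustive $Z$ *accepts* $x$ if $x_G$ is accepted for every $G\in Z$. We need three facts.

(a) *$\{A\}$ accepts no word.* This holds because $k\le n-1$.

(b) *No $Z\in\mathcal F$ accepts a balanced word.* Suppose that $Z\in\mathcal F$ accepts a balanced $x$ with parameters $(k,s)$. Then $\ell_i=\ell_Z(i)$ for all $i$, and all subsets of $Z$ have size at most $k$. The $k$ non-blank entries fill exactly one subset, so $Z\in\mathcal S_k$. By balance, their sum is $\kappa_{k,s}(Z)$. That subset is therefore not accepted, a contradiction.

(c) *Every $Z\in\mathcal S\setminus\mathcal F$ accepts a balanced word.* Let $Z\in\mathcal S_k$, and choose $s$ for which its key is unique. Give feature $i$ the entries $k$, $s$ and $\ell_Z(i)$. Write the $k$ terms of the base-$R$ expansion of the key on one largest subset, and blanks elsewhere. This word is balanced, and $Z$ accepts it.

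*Step 3: Centering.* Add two symbols $\oplus,\ominus$, so that $q=|\Sigma|+2\le4n^6\Phi$. For a large $W$, put

$$v_i(\oplus)=2^iW,\qquad v_i(\ominus)=-2^iW-\sum_{\sigma\in\Sigma}v_i(\sigma).$$

Each $v_i$ now has mean zero under the uniform distribution. A nonempty signed sum of distinct powers of two is nonzero. Hence, for large $W$, we have $V(x)\ne0$ whenever $x$ contains a new symbol, and the zeros of $V$ are still exactly the balanced words.

Moreover, when all other features have values in $\Sigma$, changing $x_i$ from $\oplus$ to $\ominus$ changes the sign of $V$.

*Step 4: The second-order term.* For a real function $\psi$ on the instances, let $\psi_G(w)$ be its average over the instances with $x_G=w$. Consider the linear map

$$\psi\mapsto\bigl(\psi_G(w):\ G\subseteq A,\ w\text{ contains no }\ominus\bigr).$$

Both spaces have dimension $\sum_{G\subseteq A}(q-1)^{|G|}=q^n$.

The map is injective. To see this, suppose that the listed averages vanish. For $i\in G$, the number $\psi_{G\setminus\{i\}}(w_{G\setminus\{i\}})$ is the mean of $\psi_G(w)$ over the $q$ choices of $w_i$. Induction on the number of symbols $\ominus$ in $w$ then gives $\psi_G(w)=0$ for all $G$ and $w$, and in particular $\psi=\psi_A=0$.

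The map is therefore onto. Choose $\psi$ with mean zero such that, for all nonempty $G$ and all $w\in\Sigma^G$,

$$\psi_G(w)=\begin{cases}1&\text{if }w\text{ is accepted,}\\-n&\text{otherwise.}\end{cases}$$

*Step 5: The distribution.* For small $\eta>0$, define

$$P(x,y)=\frac{1+y\bigl(\eta V(x)+\eta^2\psi(x)\bigr)}{2q^n}.$$

The features are independent and uniform, and the classes are equally likely. Thus $\lambda_0=0$, and

$$\lambda_G(x_G)=2\operatorname{artanh}\Bigl(\eta\sum_{i\in G}v_i(x_i)+\eta^2\psi_G(x_G)\Bigr).$$

Since $\operatorname{artanh}a=a+O(a^3)$, every exhaustive $Z$ satisfies

$$\tfrac12\Lambda_Z(x)=\eta V(x)+\eta^2\sum_{G\in Z}\psi_G(x_G)+O(\eta^3). \tag{7}$$

If $V(x)=0$, then $x$ is balanced. In that case the sum in (7) is at least $1$ if $Z$ accepts $x$, and at most $(n-1)-n=-1$ otherwise. There are finitely many pairs $(Z,x)$, so for sufficiently small $\eta$ the following hold:

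- If $x$ is not balanced, every exhaustive $Z$ outputs the sign of $V(x)$.
- If $x$ is balanced, an exhaustive $Z$ outputs $+1$ exactly when it accepts $x$.

By (a), the Bayes classifier outputs $-1$ on every balanced word. An exhaustive $Z$ is thus classification-preserving exactly when it accepts no balanced word. By (b) and (c), $CP(P)\cap\mathcal S=\mathcal F$.

Finally, the last observation of Step 3 shows that the Bayes classifier depends on every feature. Since every instance has positive probability, no non-exhaustive partitioning is classification-preserving. ∎

### A.8. Proof of Corollary 1

Apply Theorem 3 to the set $\mathcal S$ of all exhaustive partitionings other than $\{A\}$. This proves the first assertion, and shows that the required number of values lies between the two bounds in (4). It remains to estimate $\Phi(\mathcal S)$.

We have $|\mathcal S_1|=1$ and $|\mathcal S_2|=I_n-1$, where $I_n$ is the number of involutions of $n$ elements. By [16],

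$$I_n=(1+o(1))\,2^{-1/2}(n/e)^{n/2}e^{\sqrt n-1/4}.$$

A member of $\mathcal S_k$ has at least $n/k$ subsets. It is determined by the set of their minima and by an assignment of the other features to those minima. Hence $|\mathcal S_k|\le2^nn^{n(1-1/k)}$.

For $k\ge3$ we have $(k-1)/k^2\le2/9$, so

$$|\mathcal S_k|^{1/k}\le2^{n/3}n^{2n/9}=o\bigl(\sqrt{I_n}\bigr).$$

For large $n$, therefore, $\Phi(\mathcal S)=\sqrt{I_n-1}=\Theta\bigl((n/e)^{n/4}e^{\sqrt n/2}\bigr)$. ∎
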